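# Deletion Channel Capacity Is Not Convex for Sparse Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the binary i.i.d. deletion channel with deletion probability $d$ when the fraction of ones at the input is limited to $w$. As $w\to0$, we determine its capacity $C(d,w)$ to within a vanishing number of nats per received one, uniformly for $d$ bounded away from zero. The formula contains a maximization over an integer, the size of the clusters in which ones are sent. It follows that $C(d,w)$ is not convex in $d$ for any sufficiently small $w$, and that the number of intervals on which convexity fails grows without bound. Dalai's convexity conjecture, which is the case $w=1/2$, remains open, but no argument that holds under every weight constraint can prove it. We also show that the entropy term in the parallel concatenation inequality of Rahmati and Duman is asymptotically attained by deletion/substitution channels with large alphabets and deletion probabilities near one. In particular, the capacity of a memoryless synchronization channel is not convex in its channel matrix.

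## I. Introduction

A memoryless channel with synchronization errors replaces each input symbol by a random string and concatenates the results. Dobrushin [1] proved a coding theorem for such channels, but their capacities are rarely known. The basic example is the binary deletion channel, which drops each bit independently with probability $d$. Its capacity $C(d)$ is well understood as $d\to0$ [2], and recent computer-assisted bounds locate it within $0.01$ bit for all $d$ [3]. For $d\ge0.65$, the ratio $C(d)/(1-d)$ is known to lie between $0.1221$ and $0.25$ bits [4], [5].

Less is known about the shape of the capacity curve. Dalai [6] conjectured that $C(d)$ is convex. A preprint of Duman [7] asserted more, namely convexity in the channel matrix for all memoryless synchronization channels. Its argument omits the information carried by the order in which the outputs of two subchannels are interleaved. Rahmati and Duman [8] accounted for this information. Suppose each symbol is sent, with probability $\lambda_i$, through a deletion/substitution channel $W_i$ with deletion probability $d_i$, and let $d=\sum_i\lambda_id_i$. Their inequality reads

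$$C\Big(\sum_i\lambda_iW_i\Big)\le\sum_i\lambda_iC(W_i)+(1-d)H(\beta),\qquad \beta_i=\frac{\lambda_i(1-d_i)}{1-d}.\tag{1}$$

It implies that $C(d)/(1-d)$ is nonincreasing, and it would give convexity if the entropy term could be removed.

In this paper, we show that the entropy term reflects a real effect. Our main result concerns the binary deletion channel with inputs whose fraction of ones is at most $w$. Random subsequences inherit this constraint, so the argument of [8] applies to the constrained capacity $C(d,w)$ for every $w$. We find $C(d,w)$ up to an error $o(w(1-d))$ as $w\to0$, uniformly for $d$ bounded away from zero. When $1-d$ is of order $1/\ln(1/w)$, the rescaled curve, with a linear term removed, converges to a function with infinitely many strictly concave arcs. We then prove that (1) is asymptotically an equality for suitable channels with large alphabets and high deletion probabilities, whatever the weights.

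Several ingredients have precedents. Gamma laws of shape $1/2$ are asymptotically optimal for the Poisson channel at high power [9]. Dual bounds for mean-limited binomial channels were applied to deletions in [10]. Gamma renewal processes of shape at most one are known to be thinnings of other renewal processes [11], and we use a discrete form of this fact. Decomposing the mutual information through the deletion pattern is standard [2], as are repeating input symbols [12] and using uniform inputs over large alphabets [13].

Section II proves the capacity formula. Section III derives the failure of convexity and the limit as $d\to1$. Section IV treats the tightness of (1), and Section V concludes. Elementary estimates are collected in two appendices.

## II. Main Theorem

Logarithms are natural from here on, $h$ is the binary entropy function, and $p=1-d$. Let $c_n(d,w)$ be the maximum of $I(X;Y)$ over $X\in\{0,1\}^n$ with expected Hamming weight at most $wn$, where $Y$ is the output of the deletion channel. Define

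$$C(d,w)=\lim_{n\to\infty}c_n(d,w)/n.$$

The limit exists because concatenating $j$ independent blocks and padding with $r$ zeros gives $c_{jn+r}\ge j(c_n-\ln(n+1))$. By symmetry and the concavity of mutual information, $C(d,1/2)=C(d)$.

For $\theta>0$, let

$$\varphi(\theta)=\max_{k\in\{1,2,\dots\}}\Big\{\ln k-\frac{(k-1)\theta}{2}\Big\}.$$

**Theorem 1.** *Fix $d_{\min}\in(0,1)$. As $w\to0$, uniformly for $d_{\min}\le d<1$,*

$$\frac{C(d,w)}{w(1-d)}=A(d,w)+o(1),$$

*where*

$$A(d,w)=\frac12\ln\frac1{wd}-\frac{h(d)}{1-d}+\varphi\Big(\frac{1-d}{4}\ln\frac1w\Big).$$

*Proof.* Lemma 1 below gives the upper bound, and Lemma 2 gives the lower bound. ∎

The formula has the following interpretation. Information is carried by the distances between ones, which are of order $1/w$ and are received with errors of roughly $w^{-1/2}$. If ones are sent in clusters of $k$ that are narrower than this error, it does not matter which member of a cluster survives. This saves $\ln k$ nats per received one. On the other hand, a second survivor from the same cluster carries only $\frac14\ln\frac1w$ nats instead of $\frac12\ln\frac1w$. The function $\varphi$ balances the two effects.

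Both lemmas use the notation

$$L=\tfrac14\ln\tfrac1w,\qquad \theta=pL,\qquad g_K=\frac{1-d^K}{Kp},\qquad f(\theta)=\varphi(\theta)+\ln\theta.$$

Implied constants may depend on $d_{\min}$. Since $h(p)/p=1-\ln p+O(p)$ and $f(\theta)=\max_k\{\ln(k\theta)-k\theta/2\}+\theta/2$, we have

$$A(d,w)=2L-\ln L-1+f(\theta)+o(1)\ \text{ for bounded }\theta,\qquad \lim_{\theta\to0}f(\theta)=\ln2-1.\tag{2}$$

We write $Q_\mu$ for the negative binomial law with generating function $(1+2\mu(1-s))^{-1/2}$. Its mean is $\mu$.

We also need the monotonicity result of [8] in the presence of the constraint:

$$\frac{C(1-p,w)}{p}\le\frac{C(1-p',w)}{p'}\qquad(p\le p').\tag{3}$$

To see this, select each position of $X$ with probability $p/p'$, and pass the selected string $X'$ through the channel with deletion probability $1-p'$. The length $N$ of $X'$ is independent of $X$, and given $N$ the expected weight of $X'$ is at most $wN$. Hence $I(X;Y)\le I(X';Y|N)\le E\,c_N(1-p',w)$, which yields (3).

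**Lemma 1.** *In the setting of Theorem 1, $C(d,w)\le wp\,(A(d,w)+o(1))$.*

*Proof.* It suffices to treat $\theta\ge\tau$ for each fixed $\tau>0$. Indeed, (2) and (3) then cover $\theta<\tau$, with an additional error that vanishes as $\tau\to0$. For $\theta\ge\tau$ we have $A(d,w)=2L-O(\ln L)$.

Let $X$ be an admissible input. Let $S$ be the set of positions of the surviving ones and $M=|S|$, so that $EM\le nwp$. The *height* of a one is the number of zeros preceding it in $X$. Let $y_i$ be the height of the $i$th surviving one, with $y_0=0$, and put $G_i=y_i-y_{i-1}$. Let $Z_i$ count the survivors among these $G_i$ zeros. Given $(X,S)$, the $Z_i$ are independent with laws $\mathrm{Bin}(G_i,p)$.

The output is determined by $Z=(Z_1,\dots,Z_M)$ and its number of trailing zeros. Therefore

$$I(X;Y)\le I_1+I_2+\ln(n+1),$$

where

$$I_1=H(Z)-H(Z|X,S),\qquad I_2=H(S|X,Z)-H(S|X).$$

Put $r=w^{-1/2}e^{\sqrt L}$ and $\eta=1/L$. Let $\xi$ be uniform on $[0,r)$ and independent of everything else, and assign a real height $y$ to the *cell* $\lfloor(y+\xi)/r\rfloor$. Let $K_c$ be the number of ones of $X$ in cell $c$. Sums over $c$ run over nonempty cells. Call a cell *heavy* if $K_c>L^2$, and *light* otherwise.

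For $I_1$, describe $M$ and then describe each $Z_i$ using the law $Q=(1-\eta)Q_{1/w}+\eta Q_r$. This gives

$$I_1\le\ln(n+1)+E\sum_i\chi(G_i),$$

where $\chi(G)$ is the relative entropy of $\mathrm{Bin}(G,p)$ with respect to $Q$. Set $b=\frac12\ln\frac1{wd}-\frac12$ and apply (A3) of Appendix A.

- If $G>r$, then $Gp>rp\to\infty$, and the first component of $Q$ gives $\chi(G)\le b+wpG/2+o(1)$.
- If $G\le r$, the second component gives $\chi(G)\le\ln L+\frac12\ln r+O(1)\le b-L'$ for large $L$, where $L'=L-\sqrt L$.

Every survivor of a cell other than its first has $G_i\le r$. Given $(X,\xi)$, the expected number of such survivors in cell $c$ is $K_cp-(1-d^{K_c})=K_cp(1-g_{K_c})$. Since $\sum_iG_i\le n$, we obtain

$$I_1\le E\sum_cK_cp\,\big[b-L'(1-g_{K_c})\big]+nwp\big(\tfrac12+o(1)\big)+\ln(n+1).\tag{4}$$

For $I_2$, we describe $S$ to someone who knows $(X,Z,\xi)$. First give the survival pattern in each heavy cell, at an expected cost of $K_ch(p)$. Then identify the survivors from left to right. When $y_{i-1}$ is known, give the difference $\Delta_i$ between the cells of $y_i$ and of $y_{i-1}+Z_i/p$, using the law $\frac{1-\eta}{1+\eta}\eta^{|\Delta|}$ on the integers. In a heavy cell, this identifies the survivor. In a light cell $c$, another $\ln K_c$ nats do so.

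Averaging over $\xi$ and $Z_i$, we have

$$E\big[|\Delta_i|\,\big|\,X,S\big]=\frac{E\big[|Z_i/p-G_i|\,\big|\,X,S\big]}{r}\le\frac{\sqrt{G_i/p}}{r}\le\frac{(1+wG_i)\,e^{-\sqrt L}}{2\sqrt p}.$$

The total expected cost of the $\Delta_i$ is thus at most

$$nwp\ln\frac{1+\eta}{1-\eta}+\frac{nw\,e^{-\sqrt L}\ln L}{\sqrt p}=nwp\cdot o(1),$$

because $p\ge\tau/L$. By Gibbs' inequality, the expected cost of the whole description bounds $H(S|X,Z,\xi)=H(S|X,Z)$. Also $H(S|X)=E\sum_cK_ch(p)$. Hence

$$I_2\le E\sum_{c\text{ light}}K_cp\Big[\ln K_c-\frac{h(p)}p\Big]+nwp\cdot o(1).\tag{5}$$

Now add (4) and (5). For a light cell, the coefficient of $K_cp$ is

$$b-\frac{h(p)}p+\ln K_c-L'(1-g_{K_c})\le A(d,w)-\tfrac12+o(1),$$

by (B1) of Appendix B. For a heavy cell, $g_{K_c}\le1/(\tau L)$, so the coefficient is $L+o(L)$ and the same bound holds. This bound is positive, and $E\sum_cK_c\le wn$. Therefore

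$$I(X;Y)\le nwp\,(A(d,w)+o(1))+2\ln(n+1),$$

where the $o(1)$ does not depend on $n$ or $X$. Dividing by $n$ and letting $n\to\infty$ proves the lemma. ∎

**Lemma 2.** *In the setting of Theorem 1, $C(d,w)\ge wp\,(A(d,w)-o(1))$.*

*Proof.* By passing to subsequences, it suffices to consider sequences $(d,w)$ with $w\to0$ and $\theta\to\theta^*\in[0,\infty]$. Choose integers $j,k$ as follows.

- If $\theta^*=\infty$, take $j=k=1$.
- If $0<\theta^*<\infty$, take $j=1$ and let $k$ attain $\varphi(\theta^*)$.
- If $\theta^*=0$, take any fixed $k$ and $j=\lceil2/(k\theta)\rceil$.

In every case $k$ is fixed and $1/(jp)=O(L)$. In the last two cases, also $jp=O(1/L)$. Put

$$\pi=1-d^j,\qquad a=1-d^{jk},\qquad \mu=\frac{jkp}{aw}=\frac{1+o(1)}w,\qquad \rho=w^{-1/2}e^{-\sqrt L}.$$

*The input.* Let $X$ be an infinite concatenation of independent blocks

$$0^T\,1^j\,0^{U_1}\,1^j\cdots0^{U_{k-1}}\,1^j.$$

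The variables $T,U_1,\dots,U_{k-1}$ are independent. Each $U_i$ is geometric on $\{0,1,\dots\}$ with mean $\rho/p$, and $T$ has generating function

$$\psi(s)=\frac1{1-a+a\sqrt{1+2(\mu/p)(1-s)}}.$$

The denominator is a positive constant minus a power series with nonnegative coefficients, and it equals $1$ at $s=1$. So $\psi$ is a probability generating function, with mean $a\mu/p=jk/w$. It is chosen so that

$$\frac{a\psi(s)}{1-(1-a)\psi(s)}=\big(1+2(\mu/p)(1-s)\big)^{-1/2}.\tag{6}$$

The mean block length is

$$\Lambda=\frac{jk}w+jk+\frac{(k-1)\rho}p=\frac{jk}{w}\big(1+o(1/L)\big).$$

Since $\Lambda>jk/w$, the first $n$ bits of $X$ satisfy the weight constraint for large $n$. Let $Y$ be their output.

Call a string $1^j$ *received* if at least one of its bits survives, and call a block received if at least one of its $k$ strings is. For the $i$th received block, let $J_i$ be its index minus that of the previous received block (or minus zero, for $i=1$). Let $V_i\subseteq\{1,\dots,k\}$ be its set of received strings. All these variables are independent of each other and of $X$, and $J_i$ is geometric with mean $1/a$. Put

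$$\nu=E|V_i|-1=k\pi/a-1=O(1/L).$$

Consider the first $R=\lfloor an/\Lambda\rfloor$ received blocks. For each received string in them, record the number of zeros that survived since the previous received string, or since the start. Call this list $Z$. An entry is *leading* if its string is the first received one in its block, and *inner* otherwise. Given $(X,J,V)$, the entries are independent and have the following laws.

- A leading entry is $\mathrm{Bin}(G+G',p)$. Here $G$ is a sum of $J_i$ of the $T$ variables, and $G'$ is a sum of $U$ variables from at most $J_i+1$ blocks.
- An inner entry is $\mathrm{Bin}(G,p)$, where $G$ is a sum of between $1$ and $k-1$ of the $U$ variables.

Let $\tilde Z$ be a list with the same conditional laws, except that every $G'$ is replaced by zero. Given $(X,J,V)$, couple its entries maximally with those of $Z$, independently across entries.

*The information in $\tilde Z$.* By (6), the leading values of $G$ are i.i.d. with law $Q_{\mu/p}$. Given $V$, the entries of $\tilde Z$ are therefore independent, and the leading ones have law $Q_\mu$. An inner entry is a sum of independent geometric variables of mean $\rho$, so its entropy is at least $\ln\rho$. Thus

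$$H(\tilde Z)\ge H(\tilde Z|V)\ge R\,H(Q_\mu)+R\nu\ln\rho.$$

Let $V_i^*=V_i$ if $|V_i|\ge2$, and $V_i^*=\emptyset$ otherwise. The law of $\tilde Z$ given $(X,J,V)$ depends on $V$ only through $V^*$. We have $H(J_i)=h(a)/a$. Also $H(V_i^*)=o(1)$, since $k$ is fixed and $P(|V_i|\ge2)\le\nu$. Applying (A2) and Jensen's inequality to the inner entries gives

$$\frac{H(\tilde Z|X)}R\le\frac{h(a)}a+o(1)+E\,H(\mathrm{Bin}(G,p))+\frac\nu2\ln\big(2\pi_0e(k\rho+1)\big),$$

where $G\sim Q_{\mu/p}$ and $\pi_0=3.14\ldots$. Now use (A5), together with $\frac12\ln\rho=L-\frac12\sqrt L$ and $\nu=O(1/L)$. The result is

$$\frac{I(X;\tilde Z)}R\ge\frac12\ln\frac1{wd}+\nu L-\frac{h(a)}a-o(1).\tag{7}$$

*Recovering $\tilde Z$ from the output.* Shifting a unimodal law by one changes it, in total variation, by its largest mass. By (A1), a leading entry of $Z$ therefore differs from that of $\tilde Z$ with conditional probability $O(G'p/\sqrt{1+Gp})$.

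Take $x=w^{-1}e^{-\sqrt L}$. Then $P(Gp\le x)=O(e^{-\sqrt L/2})$ by (A4), and $E[G'p]\le(1+1/a)k\rho=O(L\rho)$. So a leading entry differs with probability $O(Le^{-\sqrt L/2})$. Inner entries never differ.

Call an index $t$ *bad* if $Z_t\ne\tilde Z_t$ or $\tilde Z_t=0$. An entry of $\tilde Z$ vanishes with probability $O(1/\rho)$. The expected number of bad indices is thus at most $\delta kR$, where $\delta$ is a constant multiple of $Le^{-\sqrt L/2}$.

For $t\le kR$, let $N_t=1+2\tilde Z_t+\mathbf 1\{Z_t=0\}$ if $t$ is bad. Let $N_t=0$ otherwise, including when the list has no $t$th entry. At a uniformly chosen index, this variable is nonzero with probability at most $\delta$ and has mean $O(1/w)$. A positive integer variable of mean $u$ has entropy at most $\ln(eu)$. Concavity of entropy then gives

$$\frac1{kR}\sum_tH(N_t)\le h(\delta)+\delta\ln\frac{O(1)}{w\delta}=o(1).$$

Let $Y'$ be the output of the infinite input, up to the last surviving one of the $R$th received block. Its runs of zeros list the nonzero entries of $Z$. Hence $Y'$ and $(N_t)$ determine $\tilde Z$.

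Both $Y$ and $Y'$ are prefixes of the same string. The input position at which the $R$th received block ends is a sum of $R$ i.i.d. variables with mean $\Lambda/a$ and finite variance. Its expected distance from $n$ is therefore $O(\sqrt n)$, and so $H(Y'|Y)=O(\sqrt n)$, with constants depending on $d$ and $w$.

*The rate.* We have $I(X_1^n;Y)=I(X;Y)\ge I(X;\tilde Z)-H(\tilde Z|Y)$. Letting $n\to\infty$ and using (7), we find

$$\frac{C(d,w)}{wp}\ge g_{jk}\Big[\frac12\ln\frac1{wd}+\nu L-\frac{h(a)}a\Big]-o(1).\tag{8}$$

If $\theta^*=\infty$, then $g_{jk}=1$, $\nu=0$, $a=p$, and eventually $\varphi(\theta)=0$. This proves the lemma in the first case. In the other two cases,

$$g_{jk}=1-\frac{(jk-1)p}2+O(L^{-2}),\qquad \nu=\frac{(k-1)jp}2+O(L^{-2}),$$

and $h(a)/a=h(p)/p-\ln(jk)+o(1)$, which is $O(\ln L)$. The right side of (8) becomes

$$\frac12\ln\frac1{wd}-\frac{h(p)}p+\Big[\ln(jk)-\frac{(jk-1)\theta}2\Big]-\frac{(j-1)\theta}2-o(1).$$

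If $0<\theta^*<\infty$, then $j=1$, and the bracket is $\varphi(\theta)+o(1)$ by continuity. If $\theta^*=0$, then $jk\theta\to2$, so the bracket is again $\varphi(\theta)+o(1)$ by (2). In this last case $(j-1)\theta/2\le1/k$, and $k$ was arbitrary. ∎

## III. Some Implications

### A. Failure of Convexity

Let $\theta_k=2\ln(1+1/k)$ and

$$D_k=1-\frac{\theta_k}{L}=1-\frac{8\ln(1+1/k)}{\ln(1/w)}.$$

**Corollary 1.** *For each fixed $k\ge3$, there is a constant $\gamma_k>0$ such that, as $w\to0$,*

$$C\Big(\frac{D_{k-1}+D_k}2,w\Big)-\frac{C(D_{k-1},w)+C(D_k,w)}2=(\gamma_k+o(1))\frac wL.$$

*Consequently, for every $N$ and all sufficiently small $w$, there are $N$ disjoint intervals on each of which $d\mapsto C(d,w)$ is not convex.*

*Proof.* For fixed $\theta$, Theorem 1 and (2) give

$$\frac Lw\,C\Big(1-\frac\theta L,w\Big)=\theta(2L-\ln L-1)+\theta f(\theta)+o(1).$$

The first term is linear in $\theta$, so it cancels in the stated difference. On $[\theta_k,\theta_{k-1}]$, the integer $k$ attains $\varphi(\theta)$, and hence

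$$\theta f(\theta)=\theta\ln(k\theta)-\frac{(k-1)\theta^2}{2}.$$

The second derivative is $1/\theta-(k-1)$. It is negative on this interval, since $(k-1)\theta_k>2(k-1)/(k+1)\ge1$. Strict concavity gives $\gamma_k>0$. For the last assertion, take $k=3,5,\dots,2N+1$. ∎

Thus a proof of Dalai's conjecture must use some property that fails for sparse inputs. Random fragmentation of an input and concatenation of inputs both preserve the weight constraint, so they cannot suffice alone.

### B. The Limit of High Deletion Probability

The limit of $C(d,w)/(1-d)$ as $d\to1$ exists by (3). Since Theorem 1 is uniform in $d$, we may take this limit first and then apply (2).

**Corollary 2.** *As $w\to0$,*

$$\lim_{d\to1}\frac{C(d,w)}{1-d}=w\Big(\frac12\ln\frac1w-\ln\ln\frac1w+\ln8-2+o(1)\Big).$$

A similar double logarithm appears in the photon efficiency of the Poisson channel at low power [14].

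## IV. Tightness of the Parallel Concatenation Bound

In this section inputs are unconstrained. A *deletion/substitution channel* has finite alphabets, deletes each symbol independently with a probability that does not depend on its value, and passes the survivors through a discrete memoryless channel.

Inequality (1) is stated in [8] for binary channels, but its proof covers this whole class. The output is determined by the subchannel outputs $Y_i$ and the sequence of subchannel labels. The labels have entropy at most $n(1-d)H(\beta)+\ln(n+1)$. The $Y_i$ are independent given the subchannel inputs $X_i$, and $I(X_i;Y_i)\le n\lambda_iC(W_i)+o(n)$. The next theorem shows that nearly all of the label entropy can be turned into rate.

**Theorem 2.** *Fix positive weights $\lambda_1,\dots,\lambda_P$ summing to one, positive numbers $\alpha_1,\dots,\alpha_P$, and $\varepsilon>0$. There are $P$ substitution channels on common finite alphabets with the following property. For all sufficiently small $t>0$, the corresponding deletion/substitution channels $W_i$ with $d_i=1-\alpha_it$ satisfy*

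$$C\Big(\sum_i\lambda_iW_i\Big)\ge\sum_i\lambda_iC(W_i)+(1-d)\big(H(\beta)-\varepsilon\big),$$

*where $d$ and $\beta$ are as in (1).*

*Proof.* Take the input alphabet $\{1,\dots,q\}^P$, and let the $i$th substitution channel map $(x_1,\dots,x_P)$ to $(i,x_i)$. Each $W_i$ is then equivalent to a $q$-ary deletion channel. In this proof, put $L=\ln q$ and $\kappa=L-\ln L+\ln2-2$.

We first bound the individual capacities. Consider the $q$-ary deletion channel with survival probability $p=\theta/L$, where $\theta$ is fixed, and let $n=\lfloor L^2\rfloor$. Revealing block boundaries shows that its capacity is at most $\max I(X;Y)/n$ over inputs of length $n$.

Describe $Y$ by its length and then symbol by symbol. Spend $L-\ln(1-1/L)$ nats on a new letter, and $\ln(nL)$ nats on a pointer for a repeated letter. If the letters of an input $x$ occur $K_1,K_2,\dots$ times, the expected number of repeats is $\sum_cK_cp(1-g_{K_c})$. Moreover, $Y$ determines the independent letter counts $B_c\sim\mathrm{Bin}(K_c,p)$, so

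$$H(Y|X=x)\ge\sum_c\Big[K_ch(p)-E\ln\binom{K_c}{B_c}\Big]\ge\sum_cK_cp\Big[\frac{h(p)}p-\ln K_c\Big].$$

The cost of the length is $\ln(n+1)=o(np)$. Applying (B1) with $L'=L-O(\ln L)$, we obtain, as $q\to\infty$,

$$\frac{I(X;Y)}{np}\le L-\frac{h(p)}p+\varphi(\theta)+o(1)=L-\ln L-1+f(\theta)+o(1).$$

Choose $\theta$ small and use the limit in (2). The proof of (3) also applies to the unconstrained $q$-ary channel. Hence, for all large $q$ and then all small $t$,

$$C(W_i)\le(1-d_i)(\kappa+\varepsilon/2).\tag{9}$$

We next bound the capacity of the mixture from below. Let $p_i=\lambda_i\alpha_it$ and $p=\sum_ip_i=1-d$. Put $k_i=\lceil2/(Lp_i)\rceil$ and $m_i=k_ip_i$, so that $m_i\to2/L$ as $t\to0$. Let $n$ be a multiple of every $k_i$. In coordinate $i$, divide the input into segments of length $k_i$, and fill each segment with copies of one independent uniform letter.

The output labels have entropy at least $npH(\beta)$. Given all selection and deletion events, the output reveals one uniform letter for each coordinate-$i$ segment that contains a survivor labelled $i$. A segment has this property with probability at least $m_i-m_i^2/2$. Therefore

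$$H(Y)\ge npH(\beta)+\sum_inp_iL\,(1-m_i/2).$$

To describe $Y$ given $X$, first give the number of survivors labelled $i$ in each coordinate-$i$ segment. This count has mean $m_i$. By comparison with the geometric law, its entropy is at most $m_i(1+m_i-\ln m_i)$.

The counts determine $Y$, except for the order of differently labelled survivors whose segments overlap. One bit per such pair settles this order. The two positions in a pair are less than $k_i+k_{i'}$ apart, so the expected number of pairs is at most

$$\sum_{i<i'}2n(k_i+k_{i'})p_ip_{i'}\le2np\sum_im_i.$$

It follows that

$$\frac{I(X;Y)}{np}\ge H(\beta)+\sum_i\beta_i\Big[L-\frac{m_iL}2-1-m_i+\ln m_i\Big]-2\sum_im_i.$$

As $t\to0$, the right side tends to $H(\beta)+\kappa-(4P+2)/L$. Taking $q$ large enough that $(4P+2)/L<\varepsilon/2$ and comparing with (9) completes the proof. ∎

For example, take equal weights and equal deletion probabilities. The $P$ channels then have the same capacity, yet choosing among them at random increases it by nearly $(1-d)\ln P$. Thus the general convexity assertion of [7] is false, and the entropy term in (1) cannot be reduced by any constant factor over this class.

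## V. Conclusions

We have determined the capacity of the binary deletion channel for sparse inputs, to within $o(1)$ nats per received one and uniformly for $d$ bounded away from zero. The best cluster size is an integer, and this makes the capacity nonconvex in $d$ for all sufficiently small $w$. We have also shown that the Rahmati–Duman inequality is asymptotically tight for deletion/substitution channels with large alphabets and deletion probabilities near one. We give no explicit threshold on $w$, and we do not decide convexity at $w=1/2$.

## Appendix A. Properties of the Binomial Law and of $Q_\mu$

Let $Z\sim\mathrm{Bin}(G,p)$, $m=Gp$ and $\sigma^2=md$, with $d\ge d_{\min}$. As above, $\pi_0=3.14\ldots$. The local limit theorem for Bernoulli sums (see [15]) states that

$$\sup_z\big|\sigma P(Z=z)-\phi((z-m)/\sigma)\big|=O(1/\sigma),$$

where $\phi$ is the standard normal density and the constant is absolute. Hence

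$$\max_zP(Z=z)=O\big((1+m)^{-1/2}\big).\tag{A1}$$

The usual maximum entropy bound for integer variables gives

$$H(Z)\le\tfrac12\ln\big(2\pi_0e(md+\tfrac1{12})\big).\tag{A2}$$

By (A1), $H(Z)\ge\frac12\ln(1+m)-O(1)$. For large $\sigma$, every term of

$$H(Z)-\ln\sigma=-\sum_zP(Z=z)\ln\big(\sigma P(Z=z)\big)$$

is nonnegative. The terms with $|z-m|\le u\sigma$ converge to $-\int_{-u}^u\phi\ln\phi$ for each fixed $u$. Thus $H(Z)\ge\frac12\ln(2\pi_0e\,md)-o(1)$ as $m\to\infty$, uniformly in $p$.

The law $Q_\mu$ and Wallis' inequalities are

$$Q_\mu(z)=\frac{\binom{2z}z4^{-z}}{\sqrt{1+2\mu}}\Big(\frac{2\mu}{1+2\mu}\Big)^z,\qquad \frac1{\sqrt{\pi_0(z+\frac12)}}\le\binom{2z}z4^{-z}\le\frac1{\sqrt{\pi_0(z+\frac14)}}.$$

By Jensen's inequality,

$$E[-\ln Q_\mu(Z)]\le\tfrac12\ln(\mu+\tfrac12)+\tfrac12\ln\big(2\pi_0(m+\tfrac12)\big)+\frac m{2\mu}.$$

Combining this with the two lower bounds on $H(Z)$ yields

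$$D\big(\mathrm{Bin}(G,p)\,\|\,Q_\mu\big)\le\frac12\ln\frac{\mu+1/2}d-\frac12+\frac m{2\mu}+\epsilon(m),\tag{A3}$$

where $\epsilon$ is a bounded function, depending only on $d_{\min}$, that vanishes at infinity. Summing the upper Wallis bound gives

$$Q_\mu([0,x])=O\big(\sqrt{(x+1)/\mu}\big).\tag{A4}$$

Finally, let $G\sim Q_{\mu/p}$, so that $Z\sim Q_\mu$. We claim that, uniformly in $p$ as $\mu\to\infty$,

$$H(Q_\mu)-E\,H(\mathrm{Bin}(G,p))\ge\tfrac12\ln(\mu/d)-o(1).\tag{A5}$$

The upper Wallis bound gives $H(Q_\mu)\ge\frac12\ln(2\pi_0e\mu)+\frac12E\ln(Z+\frac14)-o(1)$. By (A2), it remains to bound from above the expectation of

$$\ln\frac{m+1/(12d)}{m+1}+\ln\frac{m+1}{Z+1}+\ln\frac{Z+1}{Z+1/4}.$$

We have $E[(Z+1)^{-1}|G]\le\min(1,1/m)$. So each term has conditional expectation at most a constant times $\min(1,1/m)$, using Jensen's inequality for the middle one. By (A4), $E\min(1,1/m)\to0$ uniformly in $p$. This proves (A5).

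## Appendix B. Maximization over the Cluster Size

Let $L\to\infty$, $L'=(1+o(1))L$ and $\theta=pL$. We show that, uniformly in $p\in(0,1)$,

$$\max_{1\le K\le L^2}\big\{\ln K-L'(1-g_K)\big\}\le\varphi(\theta)+o(1).\tag{B1}$$

Put $x=(K-1)p$. Since $1-d^i$ is concave in $i$,

$$1-g_K=\frac1K\sum_{i=0}^{K-1}(1-d^i)\ge\frac{1-d^{K-1}}2\ge\frac{1-e^{-x}}2\ge\frac x{2(1+x)}.$$

If $x>L^{-1/2}$, the expression in braces is at most $2\ln L-L'/(4\sqrt L)$. This is negative for large $L$, whereas $\varphi\ge0$.

If $x\le L^{-1/2}$, the expression is at most $\varphi((1-\delta)\theta)$ for some $\delta=o(1)$, $\delta\ge0$, that does not depend on $p$ or $K$. Let $k$ attain this last maximum. If $k\ge2$, comparison with $k-1$ gives $(1-\delta)\theta/2\le\ln\frac k{k-1}\le\frac1{k-1}$. In all cases, therefore,

$$\varphi((1-\delta)\theta)\le\varphi(\theta)+\frac{\delta(k-1)\theta}2\le\varphi(\theta)+\frac\delta{1-\delta},$$

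which proves (B1).
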